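# A Mesh-Independent Recursive Trust-Region Method for Non-Convex Bound-Constrained Finite Element Energies

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Contact problems for elastic bodies under large deformations lead to energies that are non-convex in the displacement gradient, grow faster than quadratically, and are subject to pointwise bounds. After a finite element discretization, one has to solve

$$u\in\mathcal B:\ J(u)=\min!\qquad \mathcal B=\{v\in\mathbb R^n\mid \underline\varphi\le v\le\overline\varphi\}. \tag{M}$$

Here $J$ is the restriction of an energy on a Sobolev space $W^{1,p}(\Omega;\mathbb R^N)$, $\Omega\subset\mathbb R^d$. We allow infinite bounds, and also coinciding bounds, which impose Dirichlet conditions.

Recursive trust-region methods were introduced in [12] and extended to (M) in [11]. The main theorem of Groß and Krause [13] asserts that, for their V-cycle RMTR$_\infty$, a first-order criticality measure tends to zero when the objective is merely continuously differentiable. That theorem concerns one fixed mesh and gives no rate. Complexity bounds and extensions are found in [12, 10, 4]. These analyses assume Lipschitz gradients, and they do not give a mesh-independent bound for the residual in the dual Sobolev norm.

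Methods formulated in function space (cf. [16, 5]) can avoid the mesh dependence by projecting onto $\mathcal B$ in a Sobolev metric. But each such projection is itself an obstacle problem. For convex obstacle problems, the global multigrid rates in [15, 2, 3] deteriorate with the number of levels, and [18] gives matching upper and lower bounds for monotone multigrid in the quadratic case. Obstacle problems for graph Laplacians can be solved in nearly linear time [6].

In the present work we prove a version of the theorem of [13] that is uniform in the mesh and still requires only a continuous derivative. We consider linear elements on uniformly refined meshes, in any dimension, and assume

$$\frac{2d}{d+1}<p<\infty, \tag{1}$$

which includes every $p\ge2$. The energy is to be bounded below, with a derivative that is bounded and uniformly continuous near the level set, uniformly in the mesh. We obtain a recursive trust-region method with the following properties.

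* A cycle needs $O(n)$ operations, one evaluation of $J$ and $\nabla J$, and one product with the model Hessian.
* The number of cycles needed to reach $\varepsilon$-criticality in the dual $W^{1,p}$ norm is bounded independently of the mesh, the number of levels and the obstacles (Theorem 1).
* The same is true of the total number of distinct iterates that are not $\varepsilon$-critical (Theorem 2).

For $p\ge2$ and a Lipschitz derivative, both bounds are $O(\varepsilon^{-2})$. Neither convexity nor strict complementarity is assumed.

The algorithm of [13] has to be changed for this, as Section 4 shows. We measure the radius in the Sobolev norm, and we replace the scaled gradient in the Cauchy condition by a recursively computed direction. Non-convex coarse models may still be used and need no assumptions, but the uniform bounds come from the new direction.

The construction builds on several earlier ideas. These are the coarse obstacles of Gelman and Mandel [8], the sign-preserving interpolation of Tai [15] and Badea [2], the stabilization of a cycle by repeated coarse calls every few levels [1, 17], and Nesterov's inexact upper models [14].

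## 2 The Multilevel Setting

Let $\Omega$ be a bounded polyhedral domain with nested conforming simplicial meshes $\mathcal T^0,\dots,\mathcal T^L$. We assume that each simplex of $\mathcal T^i$ has diameter and inradius comparable to $2^{-i}$. Until Section 3.1, the constants $C$ depend only on $d$, $p$ and these comparison constants.

We use every $\ell$-th mesh, where $\ell\ge1$ will be fixed independently of $L$. Put $j=\lfloor L/\ell\rfloor$. Level $k\in\{0,\dots,j\}$ carries the mesh $\mathcal T^{L-(j-k)\ell}$, with $h_k=2^{-L+(j-k)\ell}$. Thus $h_{k-1}=2^\ell h_k$ and $2^{-\ell}<h_0\le1$.

We identify the continuous piecewise linear $\mathbb R^N$-valued functions on level $k$ with their nodal vectors in $\mathbb R^{n_k}$, so that $n=n_j$. The embedding of one level into the next is denoted by $I$, and $R=I^T$. We set

$$\|v\|_k^p=h_k^d\sum_x|v(x)|^p+h_k^{d-p}\sum_{\{x,y\}}|v(x)-v(y)|^p,$$

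$$\Phi_k(v)=\frac1p\|v\|_k^p,\qquad S_k(v)=\frac{h_k^{d-p}}p\sum_x|v(x)|^p .$$

The sums run over the nodes and edges of level $k$, and over the $N$ components. By scaling on each simplex, $\|\cdot\|_k$ is uniformly equivalent to the $W^{1,p}$ norm. Hence

$$\Phi_k(t)\le CS_k(t),\qquad \Phi_k(Iw)\le C\Phi_{k-1}(w), \tag{2}$$

with $C$ independent of $\ell$.

Obstacles are transferred as in [8]. Let $\mathcal K=\{a\le v\le b\}$ be a box on level $k\geq1$ that contains $0$. For a node $X$ of level $k-1$, let $\mathcal N(X)$ be the set of nodes of level $k$ at which the hat function of $X$ is positive. The coarse box $\mathcal K^c$ is defined componentwise by

$$\max_{x\in\mathcal N(X)}a(x)\le w(X)\le\min_{x\in\mathcal N(X)}b(x). \tag{3}$$

It contains $0$. Since interpolation takes convex combinations, $I\mathcal K^c\subset\mathcal K$.

**Lemma 1.** *Let $A=C(1+\ell)^p\,2^{\ell(d-p)_+}\ge1$, with $C$ sufficiently large. For $k\ge1$, every $v\in\mathcal K$ can be written as $v=Iw+t$ with $w\in\mathcal K^c$, $t\in\mathcal K$ and*

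$$\Phi_{k-1}(w)\le A\,\Phi_k(v),\qquad S_k(t)\le2^{\ell p}A\,\Phi_k(v).$$

*For $k=0$, the second estimate holds with $t=v$.*

*Proof.* For $k=0$, use $S_0(v)\le h_0^{-p}\Phi_0(v)$. For $k\ge1$ we treat each component separately and write $h=h_k$, $H=h_{k-1}$.

Let $w(X)$ be the point of the interval $[\min_{\mathcal N(X)}v,\max_{\mathcal N(X)}v]$ closest to zero. Then $w(X)$ lies between $0$ and $v(x)$ for every $x\in\mathcal N(X)$, so $w\in\mathcal K^c$. The convex combination $(Iw)(x)$ also lies between $0$ and $v(x)$. The same then holds for $t(x)=v(x)-(Iw)(x)$, so $t\in\mathcal K$.

Let $T$ be a coarse simplex and $v_T$ the mean of $v$ on $T$. The potential estimate on convex sets [9, Lemma 7.16] gives

$$|v(x)-v_T|\le C\int_T|x-y|^{1-d}|\nabla v(y)|\,dy\qquad\text{for a.e. }x\in T.$$

Since $\nabla v$ is constant on fine simplices, the region $|x-y|\le h$ contributes at most

$$Ch\|\nabla v\|_{L^\infty(T)}\le Ch^{1-d/p}\|\nabla v\|_{L^p(T)}.$$

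The remainder of $T$ is covered by $C(1+\ell)$ dyadic shells with radii $\varrho\in[h,CH]$. By Hölder's inequality, each contributes at most $C\varrho^{1-d/p}\|\nabla v\|_{L^p(T)}$. Thus

$$\operatorname{osc}_Tv\le C\alpha H^{1-d/p}\|\nabla v\|_{L^p(T)},\qquad \alpha=(1+\ell)2^{\ell(d/p-1)_+}.$$

Let $T^*$ be the union of the boundedly many coarse simplices that meet $T$. The values of $w$ at the vertices of $T$ lie between $\min_{T^*}v$ and $\max_{T^*}v$. Therefore, on $T$,

$$|t|+H|\nabla w|\le C\operatorname{osc}_{T^*}v\le C\alpha H^{1-d/p}\|\nabla v\|_{L^p(T^*)}.$$

Integrating the $p$-th power and summing over $T$ yields

$$H^{-p}\|t\|_{L^p}^p+\|\nabla w\|_{L^p}^p\le C\alpha^p\|\nabla v\|_{L^p}^p.$$

Both claims follow, because $\|w\|_{L^p}\le\|v\|_{L^p}+\|t\|_{L^p}$, $H\le1$ and $S_k(t)\le Ch^{-p}\|t\|_{L^p}^p$. □

## 3 Recursive Trust-Region Methods

The new Cauchy direction is an approximate solution of the auxiliary problem

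$$s\in\mathcal K:\ Q(s)=\langle g,s\rangle+\Phi_k(s)=\min! \tag{4}$$

where $\mathcal K$ is a box containing $0$. We call $s\in\mathcal K$ a *half-solution* if $Q(s)\le\frac12\min_{\mathcal K}Q$. We shall compute a half-solution on level $k$ from a fixed number of half-solutions on level $k-1$, so that no loss accumulates over the levels.

Put

$$\sigma=\min\{p-1,p/2\},\qquad\theta=p-1-\sigma=(p-2)_+/2,\qquad C_1=(\tfrac12-2^{-p})^{-1}.$$

There is a constant $C_2\ge1$, independent of $k$ and $\ell$, such that for all $\tau\in(0,1]$

$$Q(s+t)\le Q(s)+\langle\nabla Q(s),t\rangle+\frac{\tau}{32C_1}\Phi_k(s)+C_2\tau^{-\theta}Z. \tag{5}$$

Here we may take $Z=S_k(t)$, or $Z=\Phi_{k-1}(w)$ if $t=Iw$.

To see this, consider the first-order Taylor remainder of $|\cdot|^p$ at $x\in\mathbb R$ with increment $y$. For $p\le2$ it is at most $C|y|^p$. For $p>2$ it is at most $C(|x|^{p-2}y^2+|y|^p)$, and

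$$|x|^{p-2}y^2\le\mu|x|^p+\mu^{-\theta}|y|^p\qquad(\mu>0),$$

as one checks separately for $y^2\le\mu x^2$ and $y^2>\mu x^2$. Take for $\mu$ a small multiple of $\tau$, sum over the terms of $\Phi_k$, and apply (2).

The parameters of the recursion are

$$\tau_c=(2^{p+3}C_1C_2A)^{-1/\sigma},\qquad \Lambda_c=C_2\tau_c^{-\theta},\qquad m_c=\lceil16/\tau_c\rceil,$$

$$\tau_f=(2^{p+3}C_1C_22^{\ell p}A)^{-1/\sigma},\qquad \Lambda_f=C_2\tau_f^{-\theta},\qquad m_f=\lfloor32/\tau_f\rfloor+1 .$$

They satisfy $m_c\le C(1+\ell)^{p/\sigma}2^{\ell(d-p)_+/\sigma}$. Moreover, $(d-p)_+/\sigma<d$. For $p\ge2$ this follows from $\sigma\ge1$, and for $p<2$ it follows from (1). We can therefore fix $\ell$, once and for all, so that

$$m_c\le\tfrac12\,2^{d\ell}. \tag{6}$$

> **Algorithm 1: Recursive Cauchy Direction.** Input: $k,g,\mathcal K$.
>
> Set $s=0$. Perform the following round $m_c$ times, then return $s$.
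>
> *Smoothing.* Put $s_0=s$. For $i=0,\dots,m_f-1$, let $\hat t$ minimize $\langle\nabla Q(s_i),t\rangle+\Lambda_fS_k(t)$ over $\mathcal K-s_i$. Let $s_{i+1}$ be whichever of $s_i$ and $s_i+\hat t$ has the smaller value of $Q$.
>
> *Recursion.* If $k=0$, put $s=s_{m_f}$. Otherwise choose $i<m_f$ for which $Q(s_i)-Q(s_{i+1})$ is least. Call Algorithm 1 with $k-1$, $R\nabla Q(s_i)/\Lambda_c$ and $(\mathcal K-s_i)^c$, and receive $\hat w$. Let $s$ be whichever of $s_{m_f}$ and $s_i+I\hat w$ has the smaller value of $Q$.

The smoothing problem is separable. With $r=\nabla Q(s_i)$, each entry of $\hat t$ is

$$-\operatorname{sign}(r_x)\big(|r_x|/(\Lambda_fh_k^{d-p})\big)^{1/(p-1)},$$

clipped to its bounds. We count arithmetic operations, comparisons and real powers at unit cost.

**Lemma 2.** *Algorithm 1 returns a half-solution of (4) in $O(n_k)$ operations, uniformly in $k$, $L$, $g$ and $\mathcal K$.*

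*Proof.* We use induction on $k$. All iterates are feasible and satisfy $Q\le0$. Let $s^*$ solve (4) and put $e=-Q(s^*)$. We may assume $e>0$.

Every $s\in\mathcal K$ with $Q(s)\le0$ satisfies

$$-e\le Q(s/2)=\tfrac12Q(s)-(\tfrac12-2^{-p})\Phi_k(s).$$

This applies to $s^*$ as well, and so

$$\Phi_k(s)\le C_1e,\qquad\Phi_k(s^*-s)\le2^pC_1e. \tag{7}$$

Suppose that such an $s$ is not a half-solution, and put $r=\nabla Q(s)$. Convexity gives $-\langle r,s^*-s\rangle>e/2$. Split $s^*-s=Iw+t$ by Lemma 1, applied to the box $\mathcal K-s$. Then

$$\text{(a)}\quad-\langle r,t\rangle\ge e/4\qquad\text{or}\qquad\text{(b)}\quad k\ge1\ \text{ and }\ -\langle Rr,w\rangle\ge e/4 .$$

In case (b), let $\hat w$ be the result of the recursive call at $s$. It is a half-solution by induction, and $\tau_cw$ is feasible for the coarse problem. By Lemma 1, (7) and the choice of $\tau_c$,

$$\Lambda_c\Phi_{k-1}(\tau_cw)\le C_2\tau_c^{1+\sigma}A\,2^pC_1e=\tau_ce/8.$$

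Hence

$$\langle Rr,\hat w\rangle+\Lambda_c\Phi_{k-1}(\hat w)\le\frac12\Big(-\frac{\tau_ce}4+\frac{\tau_ce}8\Big)=-\frac{\tau_ce}{16}.$$

Now (5) and (7) give

$$Q(s+I\hat w)\le Q(s)-\tau_ce/32. \tag{8}$$

In case (a), we compare the exact minimizer $\hat t$ with $\tau_ft$. The same computation, with $S_k$ and $2^{\ell p}A$ in place of $\Phi_{k-1}$ and $A$, gives

$$Q(s+\hat t)\le Q(s)-\tau_fe/32. \tag{9}$$

Consider one round. Its smoothing steps decrease $Q$ by at most $e$ in total. The least of these decreases, attained at $s_i$, is therefore at most $e/m_f<\tau_fe/32$. By (9), either $s_i$ is a half-solution or case (b) holds at $s_i$.

For $k=0$ only the first possibility exists, which starts the induction. For $k\ge1$, each round either ends with a half-solution or, by (8), decreases $Q$ by at least $\tau_ce/32$. No round increases $Q$, so after $m_c$ rounds we have $Q(s)\le-e/2$.

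A smoothing step, a transfer and the computation of (3) each take $O(n_k)$ operations. The total work is thus at most

$$Cm_f\sum_{i=0}^km_c^{\,i+1}n_{k-i}\le Cm_fm_cn_k\sum_{i\ge0}(m_c2^{-d\ell})^i=O(n_k)$$

by (6). □

We return to (M) and write $\|\cdot\|=\|\cdot\|_j$. At an iterate $u\in\mathcal B$ with radius $\Delta$, the trust-region model is

$$\psi(s)=\langle g,s\rangle+\tfrac12\langle Bs,s\rangle,\qquad g=\nabla J(u),$$

where $B$ is symmetric and possibly indefinite. Let $z$ be the result of Algorithm 1 for the input $j,g,\mathcal B-u$. The Cauchy step $s^C$ minimizes $\psi(tz)$ subject to $0\le t\le1$ and $\|tz\|\le\Delta$. A trial correction must satisfy

$$u+s\in\mathcal B,\qquad\|s\|\le\Delta,\qquad\psi(s)\le\beta_1\psi(s^C). \tag{CC}$$

We fix $\beta_1\in(0,1]$, $\eta_1\in(0,1)$, $\kappa_s\ge0$ and $0<\gamma_1\le\bar\gamma_1<1<\gamma_2\le\gamma_3$.

> **Algorithm 2: Recursive Trust-Region Method.** Input: $u^0\in\mathcal B$, $\Delta^0>0$. Cycle $\nu=0,1,\dots$ consists of the following steps.
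>
> *Trial step.* Compute $z$ at $u^\nu$. If $\langle g,z\rangle=0$, stop. Otherwise choose $s$ satisfying (CC), and put $\rho=(J(u^\nu)-J(u^\nu+s))/(-\psi(s))$.
>
> *Failure.* If $\rho<\eta_1$, put $u^{\nu+1}=u^\nu$ and choose $\Delta^{\nu+1}\in[\gamma_1\Delta^\nu,\bar\gamma_1\Delta^\nu]$.
>
> *Success.* If $\rho\ge\eta_1$, choose $u^{\nu+1}=u^\nu+s+s'\in\mathcal B$ with $\|s'\|\le\kappa_s\Delta^\nu$ and $J(u^{\nu+1})\le J(u^\nu+s)$. Choose $\Delta^{\nu+1}\in[\gamma_2\Delta^\nu,\gamma_3\Delta^\nu]$.

By Lemma 2, the algorithm stops exactly when $\min Q=0$, that is, at a first-order critical point. In that case we continue the sequence as a constant one.

The choice $s=s^C$, $s'=0$ is always allowed and has the cost stated in the introduction. One may also take for $s'$ a damped correction from the non-convex coarse models of [13], and discard it if it increases $J$.

*Remark.* In contrast to [13], a discarded coarse correction does not shrink the radius. Some such precaution is needed. Run RMTR$_\infty$ on $J=u_1-u_2$ over $[-2,2]\times[-1,1]$, with $I=(1,1)^T$, projection $I^T/2$ and coarse objective $-w^2$. Use one exact trust-region step per level, with exact Hessians, start from $u=0$ and $\Delta=1/8$, and take the radius factors $2$ and $1/4$. At the iterates $(-t,t)$, the recursion test of [13] holds with $\kappa_g=0.4$, yet every coarse correction leaves $J$ unchanged and is rejected. The radius halves in each cycle, and the iterates tend to the non-critical point $(-\frac14,\frac14)$. Read literally, the theorem of [13] thus needs a further restriction. We do not use it below.

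### 3.1 Mesh-Independent Convergence to First-Order Critical Points

We use the criticality measure of [7, Chapter 12], taken in the Sobolev norm:

$$\chi(u)=\max\{-\langle\nabla J(u),s\rangle\mid u+s\in\mathcal B,\ \|s\|\le1\}.$$

Without constraints, this is the dual norm $\|\nabla J(u)\|_*$. In general,

$$\langle\nabla J(u),u-v\rangle\le\chi(u)\max\{1,\|u-v\|\}\qquad\text{for all }v\in\mathcal B. \tag{10}$$

Let $\mathcal L=\{u\in\mathcal B\mid J(u)\le J(u^0)\}$. Away from $\mathcal L$, the function $J$ may take the value $+\infty$. We make the following assumptions.

**(A1)** $J(u^0)-\inf_{\mathcal B}J\le c_J<\infty$.

**(A2)** For some $\delta_0\in(0,1]$, $J$ is continuously differentiable near every point of $\mathcal B$ within distance $\delta_0$ of $\mathcal L$. For $u\in\mathcal L$, $u+s\in\mathcal B$ and $\|s\|\le\delta_0$,

$$\|\nabla J(u)\|_*\le c_g,\qquad\|\nabla J(u+s)-\nabla J(u)\|_*\le\omega(\|s\|),$$

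where $\omega$ is non-decreasing and $\omega(t)\to0$ as $t\to0$.

**(A3)** There is $c_B>0$ such that $|\langle Bs,s\rangle|\le c_B\|s\|^2$ for all $s$ and all matrices $B$ employed.

On a fixed mesh, these assumptions follow from compactness of $\mathcal L$, continuous differentiability near $\mathcal L$, and bounded model matrices. Proposition 1 below verifies (A1) and (A2) uniformly in the mesh for integral functionals. The algorithm uses neither $\omega$ nor any of these constants.

In Lemmas 3 and 4 and in the two theorems, the constants $c_0,\dots,c_3,C$ depend only on $p,c_J,c_g,c_B,\delta_0,\Delta^0$ and the parameters of Algorithm 2. We write $p'=p/(p-1)$ and $\kappa=\max\{1,1/(p-1)\}$.

**Lemma 3.** *Let (1), (A3) and (CC) hold. If $\chi(u)\ge\varepsilon$ with $\varepsilon\in(0,1]$, then*

$$-\psi(s)\ge c_0\,\varepsilon\min\{\Delta,\varepsilon^\kappa\}.$$

*Proof.* Multiply a maximizer in the definition of $\chi(u)$ by $\varepsilon^{1/(p-1)}$ and insert it into (4). This shows $\min Q\le-\varepsilon^{p'}/p'$. By Lemma 2 and Young's inequality,

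$$a:=-\langle g,z\rangle\ge\frac{\varepsilon^{p'}}{2p'}+\frac{\|z\|^p}p\ge\frac\varepsilon2\|z\|.$$

Take $t=\min\{1,\ \Delta/\|z\|,\ \varepsilon/(2c_B\|z\|)\}$. Then

$$\psi(s^C)\le-ta+\tfrac12c_Bt^2\|z\|^2\le-\frac{ta}2,\qquad ta\ge\min\Big\{\frac{\varepsilon^{p'}}{2p'},\frac{\varepsilon\Delta}2,\frac{\varepsilon^2}{4c_B}\Big\}.$$

The claim follows from (CC). □

Fix $c_1\in(0,\min\{\delta_0,2^{-\kappa}\}]$ with

$$(1+c_B)c_1\le\tfrac12(1-\eta_1)c_0,\qquad(2+c_g)c_1\le\tfrac12.$$

For $\varepsilon\in(0,1]$, let $\delta=\delta(\varepsilon)>0$ be any number such that

$$\delta\le c_1\varepsilon^\kappa,\qquad\omega(\delta)\le c_1\varepsilon. \tag{11}$$

The next lemma bounds the radius at every iterate that is not $\varepsilon$-critical, even if earlier iterates were nearly critical.

**Lemma 4.** *Let (1) and (A1)–(A3) hold. If $\chi(u^\nu)>\varepsilon$, then $\Delta^\nu\ge c_3\delta$. At most $C/(\varepsilon\delta)$ successful cycles start from such an iterate.*

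*Proof.* First, a cycle with $\chi(u)\ge\varepsilon/2$ and $\Delta\le\delta$ is successful. Indeed, Lemma 3 gives $-\psi(s)\ge c_0\varepsilon\Delta/2$, while

$$|J(u+s)-J(u)-\psi(s)|\le\Delta\,\omega(\Delta)+\tfrac12c_B\Delta^2\le(1+c_B)c_1\varepsilon\Delta\le(1-\eta_1)(-\psi(s)).$$

Second, let $u,u'\in\mathcal L$ with $\chi(u)>\varepsilon$ and $\|u-u'\|\le\delta$. If $s$ attains $\chi(u)$, then $(s+u-u')/(1+\delta)$ is admissible in the definition of $\chi(u')$. Hence

$$\chi(u')\ge\frac{\varepsilon-\omega(\delta)-c_g\delta}{1+\delta}\ge\big(1-(2+c_g)c_1\big)\varepsilon\ge\frac\varepsilon2. \tag{12}$$

Put $c_2=\min\{\gamma_1,(\gamma_2-1)/(1+\kappa_s)\}$ and $c_3=\min\{\Delta^0,c_2\}$. Suppose that $\chi(u^\nu)>\varepsilon$ but $\Delta^\nu<c_3\delta$. Since $\Delta^\nu<\Delta^0$, there is a last failed cycle $\mu<\nu$. The radii grow geometrically after it, so

$$\Delta^\mu\le\frac{\Delta^\nu}{\gamma_1}\le\delta,\qquad\|u^\nu-u^\mu\|\le(1+\kappa_s)\sum_{\mu<i<\nu}\Delta^i\le\frac{1+\kappa_s}{\gamma_2-1}\,\Delta^\nu\le\delta.$$

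By (12), $\chi(u^\mu)\ge\varepsilon/2$. Cycle $\mu$ was therefore successful, a contradiction.

By Lemma 3, each successful cycle with $\chi(u^\nu)>\varepsilon$ now decreases $J$ by at least $\eta_1c_0c_3\,\varepsilon\delta$. No cycle increases $J$, so (A1) bounds their number. □

**Theorem 1.** *Let (1) and (A1)–(A3) hold, let $\varepsilon\in(0,1]$, and let $\delta(\varepsilon)$ satisfy (11). Then Algorithm 2 reaches an iterate with $\chi(u^\nu)\le\varepsilon$ after at most*

$$\frac C{\varepsilon\,\delta(\varepsilon)} \tag{13}$$

*cycles. If the data in (A1)–(A3) and the initial radius are independent of the mesh and the obstacles, then so is (13).*

*If $\omega(t)=c_\omega t^\lambda$ with $0<\lambda\le1$, the number of cycles is $O(\varepsilon^{-1-\max\{1/\lambda,\,1/(p-1)\}})$. For $\lambda=1$ and $p\ge2$ it is $O(\varepsilon^{-2})$.*

*Proof.* Suppose that $\chi(u^i)>\varepsilon$ for all $i\le\nu$. Let $\nu_s$ and $\nu_f$ be the numbers of successful and failed cycles before cycle $\nu$. Lemma 4 gives $\nu_s\le C/(\varepsilon\delta)$ and

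$$c_3\delta\le\Delta^\nu\le\Delta^0\gamma_3^{\nu_s}\bar\gamma_1^{\nu_f}.$$

Thus $\nu=\nu_s+\nu_f\le C(1+\nu_s+\log(1/\delta))\le C/(\varepsilon\delta)$. In the Hölder case, a small multiple of $\varepsilon^{\max\{\kappa,1/\lambda\}}$ satisfies (11). □

**Theorem 2.** *Under the assumptions of Theorem 1, the entire sequence $(u^\nu)$ contains at most $C/(\varepsilon\,\delta(\varepsilon))$ distinct iterates with $\chi(u^\nu)>\varepsilon$. Moreover, $\lim_{\nu\to\infty}\chi(u^\nu)=0$.*

*Proof.* At an iterate with $\chi>\varepsilon$, the radius stays above $c_3\delta$. Such an iterate is therefore left by a successful cycle after finitely many failures, and Lemma 4 gives the count. In particular, for each $\varepsilon$ only finitely many indices $\nu$ satisfy $\chi(u^\nu)>\varepsilon$. □

On a fixed mesh with finite bounds and compact $\mathcal L$, both $\chi$ and the scaled gradient norm $\|\widehat g\|_2$ of [13] are continuous on $\mathcal L$ and have the same zeros. Hence Theorem 2 also gives $\|\widehat g^{\,\nu}\|_2\to0$.

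### 3.2 Integral Functionals and the Continuous Problem

Let $J$ be the restriction of

$$\mathcal J(u)=\int_\Omega W(x,u,\nabla u)\,dx-f(u),\qquad f\in(W^{1,p})^*.$$

Write $\xi$ for the last two arguments of $W$. We assume that $W$ and $D_\xi W$ are continuous for $x\in\overline\Omega$ and all $\xi$, and that for every $\eta>0$ there is $C_\eta$ with

$$|D_\xi W(x,\xi+\zeta)-D_\xi W(x,\xi)|\le\eta(1+|\xi|)^{p-1}+C_\eta|\zeta|^{p-1}. \tag{14}$$

This requires neither convexity nor a Hölder continuous derivative. For example, it holds for $W_0(\xi)+W_1(\xi)$ if both terms are $C^1$, $W_0$ is positively $p$-homogeneous, and $DW_1(\xi)=o(|\xi|^{p-1})$ at infinity.

**Proposition 1.** *Let (14) hold, and let the level sets $\mathcal L$ of all meshes lie in one bounded subset of $W^{1,p}$. Then (A1) and (A2) hold with mesh-independent $c_J$, $c_g$, $\omega$ and with $\delta_0=1$.*

*Proof.* Taking $\xi=0$ in (14) shows $|D_\xi W(x,\zeta)|\le C(1+|\zeta|^{p-1})$. So $\mathcal J$ and $\mathcal J'$ are bounded on bounded sets, which gives $c_J$ and $c_g$. For $u$ in the given bounded set, (14) and Hölder's inequality yield

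$$\|\mathcal J'(u+s)-\mathcal J'(u)\|_{(W^{1,p})^*}\le C\inf_{\eta>0}\big(\eta+C_\eta\|s\|_{W^{1,p}}^{p-1}\big).$$

The right-hand side tends to zero with $\|s\|_{W^{1,p}}$. It remains to use the uniform equivalence of the norms. □

Under a compactness condition, the iterates also approach solutions of the continuous problem. Recall that $\mathcal J'$ is of type $(S_+)$ if $u_i\rightharpoonup u$ and $\limsup\langle\mathcal J'(u_i),u_i-u\rangle\le0$ imply $u_i\to u$. The discrete sets $\mathcal B_L$ converge to $\mathcal B_\infty$ in the sense of Mosco if two conditions hold: weak limits of subsequences $u_L\in\mathcal B_L$ lie in $\mathcal B_\infty$, and every element of $\mathcal B_\infty$ is a strong limit of elements $v_L\in\mathcal B_L$.

**Corollary 1.** *Assume (1), the hypotheses of Proposition 1, and (A3) uniformly in the mesh. Let $\mathcal J'$ be of type $(S_+)$ and let $\mathcal B_L\to\mathcal B_\infty$ in the sense of Mosco. For each $\tau>0$ there are $\nu_\tau$ and $L_\tau$ such that, on every mesh with $L\ge L_\tau$, one of the first $\nu_\tau$ iterates is within $W^{1,p}$-distance $\tau$ of a solution of*

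$$u\in\mathcal B_\infty:\quad\langle\mathcal J'(u),v-u\rangle\ge0\quad\text{for all }v\in\mathcal B_\infty.$$

*Proof.* Otherwise, Theorem 1 provides iterates $u_L$, along a sequence $L\to\infty$, with $\chi(u_L)\to0$ and distance at least $\tau$ from every solution. We may assume $u_L\rightharpoonup u\in\mathcal B_\infty$. Given $v\in\mathcal B_\infty$, apply (10) to elements $v_L\in\mathcal B_L$ with $v_L\to v$. This gives $\limsup\langle\mathcal J'(u_L),u_L-v\rangle\le0$. The choice $v=u$ yields $u_L\to u$ strongly. Passing to the limit for general $v$ shows that $u$ is a solution, a contradiction. □

## 4 Examples

**Non-linear elastic contact.** Let $d=N=3$, $F=\mathrm{Id}+\nabla u$ and $E=\frac12(F^TF-\mathrm{Id})$. The Ogden material used in [13] has the form

$$W(F)=a_1\operatorname{tr}E+a_2(\operatorname{tr}E)^2+a_3\operatorname{tr}(E^2)+a_4\Gamma(\det F),\qquad\Gamma=-\ln .$$

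We assume $a_3>0$, $a_3+3a_2>0$ and $a_4\ge0$, as is true for the values $a_2=-66$, $a_3=236$, $a_4=100$ used there. Let the body be clamped on a boundary face of $\mathcal T^0$, and let the contact bounds admit $u^0=0$.

With the exact logarithm, Theorems 1 and 2 apply on each fixed mesh, but we do not obtain uniform constants. We therefore fix $t_0\in(0,1]$ and continue $\Gamma$ by its tangent below $t_0$. Then $\Gamma(t)\ge-|t|$, so $W(F)\ge c|F|^4-C$. By Poincaré's inequality, the level sets are uniformly bounded in $W^{1,4}$.

The derivative $\Gamma'(t)=-1/\max\{t,t_0\}$ is bounded and Lipschitz continuous. With $M=1+|F|+|G|$, this gives

$$|DW(F)-DW(G)|\le CM^2\big(|F-G|+\min\{1,M^2|F-G|\}\big)\le CM^{8/3}|F-G|^{1/3}.$$

By Hölder's inequality, (A1) and (A2) hold uniformly for $p=4$, with $\omega(t)=Ct^{1/3}$.

Thus Algorithm 2, with $B=0$, $s=s^C$ and $s'=0$, finds a point with $\chi\le\varepsilon$ in $O(n\,\varepsilon^{-4})$ operations. The constant depends on $t_0$, but not on the mesh or the obstacle. If $\det F\ge t_0$ on every element, the point is also $\varepsilon$-critical for the exact law. For $a_4=0$, which includes the St. Venant–Kirchhoff material, we have $\omega(t)=Ct$ and the bound is $O(n\,\varepsilon^{-2})$.

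**The original V-cycle.** Finally, we show that Theorem 1 fails for RMTR$_\infty$ itself. Consider its V-cycle on $\mathcal T^0,\dots,\mathcal T^L$, with the restrictions of $\mathcal J$ as coarse objectives and with the coarse bounds (3). On each level it takes a fixed number of Cauchy steps along the diagonally scaled gradient, as [13] permits.

**Proposition 2.** *For $d=3$ and $p=2$ there are a strongly convex quadratic energy, boxes $\mathcal B_L$ and a number $\varepsilon_0>0$ such that, for all large $L$, this V-cycle needs at least $c\,2^{L/4}$ cycles to reach $\chi\le\varepsilon_0$.*

*Proof.* Let $\Omega=(0,1)^3$, $u^0=0$ and

$$\mathcal J(u)=\tfrac12\|u\|_{H^1}^2-\int_{\{x_1<1/2\}}u\,dx.$$

Impose $0\le u\le1$, and $u=0$ at the vertices of $\mathcal T^{L'}$, where $L'=\lfloor L/4\rfloor$.

The unconstrained minimizer $u^*\in H^1$ is a $C^{1,1}$ function of $x_1$ with $0<u^*<1$. Let $v_L\in\mathcal B_L$ be its nodal interpolant, with the values at the vertices of $\mathcal T^{L'}$ set to zero. This modification has squared $H^1$ norm $O(8^{L'}2^{-L})$, so $v_L\to u^*$.

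If $u\in\mathcal B_L$ vanishes for $x_1>3/4$, then $\|u-v_L\|_{H^1}\ge c$. For large $L$ we then have

$$\langle\nabla J(u),u-v_L\rangle=(u-u^*,u-v_L)_{H^1}\ge\tfrac12\|u-v_L\|_{H^1}^2.$$

By (10), $\chi(u)>\varepsilon_0$ for a fixed $\varepsilon_0>0$.

By (3), the meshes $\mathcal T^i$ with $i\le L'$ admit no correction. On the other meshes, the gradient of the coarse model is the restricted residual plus the finite element matrix applied to the correction. Each transfer or smoothing step on $\mathcal T^i$ therefore enlarges supports by $O(2^{-i})$, and a whole cycle enlarges them by $O(2^{-L'})$. Thus at least $c\,2^{L'}$ cycles pass before the support of the iterate reaches $x_1=3/4$. □

These problems satisfy (A1) and (A2) uniformly. By Theorem 1, Algorithm 2 with exact Hessians reaches the same tolerance on them in a bounded number of cycles, each of cost $O(n)$.
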